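# A short proof of the mechanistic characterization of missingness at random

Claude

*Autonomous unpublished manuscript*

## Abstract

Missingness at random (MAR) places a separate independence restriction on each missingness pattern. Mathur, Zhang, Seaman, Bhattacharya & Shpitser (2026) characterized these restrictions through paths in a directed acyclic graph (DAG) whose edges may stop operating when a variable is missing. This paper gives a simpler proof of all four parts of their main theorem, under the same assumptions.

The main device is to overwrite variables with a constant whenever a given incomplete variable is observed. Context-specific independences then become ordinary ones, so the chain rule and the usual Markov property apply. These are the only outside results needed. A single extremal path gives both directions of the graphical part of the theorem. The same path also yields the authors' second theorem, on sufficient auxiliary variables.

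## 1. Introduction

Most analyses of incomplete data rely on missingness at random (MAR) [1]. In its "everywhere" form [2], MAR requires the probability of each missingness pattern to depend only on the values that the pattern reveals. Because the conditioning set changes with the pattern, MAR cannot generally be read from a directed acyclic graph (DAG). The usual graphical condition, VMAR [3], is sufficient but excludes common mechanisms, including many forms of monotone dropout and of the randomized monotone missingness of Robins & Gill [4].

Mathur et al. (2026) [5] closed this gap by pruning from the DAG the edges that do not operate when a given variable is missing. Their main theorem connects five conditions: failure of MAR, dependence between a variable and a missingness indicator, a MAR-violating path, a VMAR-violating path, and incorrectness of the MAR-assuming functional.

To my knowledge, theirs is the only previous proof. It calculates with sums, ratios and products of pattern probabilities. It builds a second structural model and couples it to the first by induction. It also invokes five graphoid properties of d-separation and a published uniqueness theorem.

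The proof given here rests on two observations. First, if variables are *masked*, meaning set to a constant whenever a chosen variable $S_j$ is observed, then all the relevant independences involving $S_j$ collapse into one ordinary independence. Masked variables also satisfy structural equations of their own, so no coupling is needed. Second, both kinds of violating path belong to one larger class. A minimal member of that class is unblocked under all the relevant conditioning sets at once, so no graphoid calculus for d-separation is needed. The required uniqueness statement is proved directly, from $x+1/x\ge 2$.

Section 2 gives the definitions. Section 3 states the theorem, illustrates masking, and credits related work. Section 4 treats auxiliary variables, and Section 5 compares the two proofs. The Supplement, which follows Section 5, contains the complete proofs.

## 2. Preliminaries

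The setting and assumptions are those of [5].

### 2.1. Notation

Let $L$ be a finite set of substantive variables. A variable is *complete* if it is observed with probability 1. Otherwise it is *incomplete* and has a missingness indicator, equal to 1 when the variable is observed and 0 when it is missing. For $S\subseteq L$, write $S^+$ for the complete members, $S^-$ for the incomplete members, and $R(S)$ for the indicators of the latter.

Fix $S$, and write $S^-=\{S_1,\dots,S_m\}$ and $R:=R(S)=(R_1,\dots,R_m)$. Put $S_{-j}:=S\setminus\{S_j\}$, which contains $S^+$, and $R_{-j}:=R\setminus\{R_j\}$. A *pattern* $r$ is a value of $R$. It divides $S$ into $S^{\mathrm{obs}}(r)$ and $S^{\mathrm{mis}}(r)$. The *observed data* are $(R,S^{\mathrm{obs}}(R))$, and $\mathbf 1$ is the complete-case pattern.

Variables may be discrete or continuous. Identities between densities or conditional probabilities are meant almost everywhere. Statistical independence is written $\perp$. It obeys the **chain rule** [6]:
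$$X\perp (Y,Y')\mid C\quad\Longleftrightarrow\quad X\perp Y\mid C\ \text{ and }\ X\perp Y'\mid (C,Y).$$

**Assumption 1 (Complete-case positivity).** $p(R(L)=\mathbf 1\mid l)>0$ on the support of $L$.

This is a standing assumption, although only part (4) of Theorem 1 uses it. By averaging, it implies $p(R=\mathbf 1\mid s)>0$. Any law of $(S,R)$ with the latter property will be called *positive*.

**Assumption 2 (Weak intersection).** Let $A\subseteq S\cup R(L)$ and $B,C\subseteq S$ be disjoint, and let $a$ be a value of $A$. If $p(a\mid b,c)=p(a\mid b_{-i},c)$ for each coordinate $i$ of $B$, then $p(a\mid b,c)=p(a\mid c)$.

### 2.2. DAGs and structural models

Let $G$ be a DAG on $L$, $R(L)$ and any latent variables. The law $p$ comes from a structural causal model (SCM) on $G$. That is, each node satisfies $B=f_B(\mathrm{Pa}(B),\epsilon_B)$, where $\mathrm{Pa}(B)$ denotes its parents and the errors are mutually independent. Write $\mathrm{An}(C)$ for the ancestors of $C$ in $G$, including $C$.

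A path has no repeated nodes. A nonterminal node is a *collider* if both adjacent edges of the path point into it, and a *non-collider* otherwise. A path is *unblocked given $C$* if no non-collider is in $C$ and every collider is an ancestor of $C$ in the graph concerned. Two sets are *d-separated* by $C$ if no such path joins them.

The **Markov property** states that, in any SCM on a DAG, d-separation of $X$ and $Y$ by $C$ implies $X\perp Y\mid C$ ([7, Theorems 1.2.4 and 1.4.1]; [8]).

### 2.3. MAR and the MAR-assuming functional

**Definition 1 (MAR and MNAR).** MAR($S$) holds if $p(r\mid s)=p(r\mid s^{\mathrm{obs}}(r))$ for every pattern $r$. Its negation is MNAR($S$).

Call a law of $(S,R)$ *matching* if it satisfies MAR($S$) and gives the observed data the same distribution as $p$. As in [5], statements about the MAR-assuming functional presuppose that a matching law exists.

Mathur et al. define this functional, $p^{\mathrm{MAR}}_S(s)$, as the $S$-marginal of the matching law, citing [9] for uniqueness under positivity. To avoid assuming uniqueness, let $p^{\mathrm{MAR}}_S$ be any matching law, chosen to be positive if a positive one exists. This agrees with their definition whether uniqueness is understood among all matching laws or among the positive ones (see the remark in Section S4).

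**Assumption 3 (No perfect cancellations).** If MNAR($S$) holds, then the identity $\sum_r p(r\mid s^{\mathrm{obs}}(r))=1$ does not hold throughout the support of $S$.

### 2.4. Context-specific causal irrelevance

**Definition 2 (c-inactivity and pruning).** A *context* is an event $D=d$ of positive probability, where $D$ is a set of nodes. For $B\notin\mathrm{An}(D)$, a set $\mathcal A\subseteq \mathrm{Pa}(B)$ is *c-inactive* if
$$f_B(x,e)=f_B(x',e)$$
for all $e$ and all $x,x'$ in the support of $\mathrm{Pa}(B)$ given $D=d$ that agree outside $\mathcal A$.

For each such $B$, fix a maximal c-inactive subset of $\mathrm{Pa}(B)\setminus D$, possibly empty, and delete its edges into $B$. The result is the *pruned DAG* $G[d]$. For $D=\emptyset$, the pruned DAG is $G$.

Write $G_j$ for the pruned DAG in the context $R_j=0$.

**Definition 3 (c-faithfulness).** The SCM is *c-faithful* if the following holds for every context $D=d$, every set of nodes $C\supseteq D$, and all nodes $X,Y\notin C$. If $C$ does not d-separate $X$ and $Y$ in $G[d]$, then $X$ and $Y$ are dependent given $C=c$, for every supported $c$ that agrees with $d$.

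**Assumption 4 (No context-specific causal irrelevance in missingness contexts).** $G_j=G$ for every $j$.

## 3. Conditions equivalent to MNAR

**Definition 4 (Violating paths).** A *VMAR-violating path* is a path in $G$ between $S^-$ and $R$ that is unblocked given $S^+$. VMAR($S$) holds if there is none. A *MAR-violating path* is either of the following:

- *Own-indicator case:* a path in $G$ between some $S_j$ and $R_j$, unblocked given $S_{-j}$.
- *Cross-indicator case:* a path in $G_j$ between some $S_j$ and some $R_k$ with $k\ne j$, unblocked given $S_{-j}\cup\{R_j\}$.

**Definition 5 (Variable dependence).** *Variable dependence* occurs if, for some $j$, either of the following holds:

- *Own-indicator case:* $S_j\not\perp R_j\mid S_{-j}$.
- *Cross-indicator case:* $S_j\not\perp R_k\mid (S_{-j},R_j=0,\Psi)$ for some $k\neq j$ and $\Psi\subseteq R\setminus\{R_j,R_k\}$.

**Theorem 1 (Mathur et al. [5, Theorem 1]).**

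1. If variable dependence occurs, then MNAR($S$) holds. The converse holds under Assumption 2.
2. If variable dependence occurs, then there is a MAR-violating path. The converse holds under c-faithfulness.
3. If there is a MAR-violating path, then there is a VMAR-violating path. The converse holds under Assumption 4.
4. If $p^{\mathrm{MAR}}_S(s)$ differs from $p(s)$, then MNAR($S$) holds. The converse holds under Assumption 3.

The four parts are proved in Sections S1–S4 of the Supplement. The starting point is the *masked pattern* $R^\circ$ associated with $S_j$, which equals $R$ when $R_j=0$ and $\mathbf 1$ when $R_j=1$. Variable dependence is absent at $j$ exactly when
$$S_j\perp R^\circ\mid S_{-j}.\tag{$*$}$$

For example, consider dropout over two visits, with edges $S_1\to S_2$, $S_1\to R_2$ and $R_1\to R_2$, where $R_1=0$ forces $R_2=0$. The edge $S_1\to R_2$ violates VMAR. For $j=1$, however, the masked pattern is $(R_1,R_1)$, which that edge does not affect, and $(*)$ reads $S_1\perp R_1\mid S_2$. For $j=2$, the masked pattern is $R$ itself, and $(*)$ reads $S_2\perp R\mid S_1$. Both statements follow from d-separation in $G$, so there is no variable dependence.

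### 3.1. Connections to existing literature

Several steps are retained from [5]: adding indicators one at a time, the appeals to weak intersection and c-faithfulness, the observation that edges out of a context variable are harmless, and the converse in part (4). That converse is also contained in Theorem 1 of Morikawa, Kano & Sugasawa [10], who trace the identity in Assumption 3 to earlier work of Kano. The fact that MAR excludes own-indicator dependence appears in the study of imputation by Näf, Scornet & Josse [11].

Masking resembles the proxy variables of missingness graphs [3], except that it hides information when $S_j$ is observed. Context-specific Markov properties go back to Boutilier et al. [12], and recent versions appear in [5, 13, 14]. None of them is invoked here.

Lemma 2 below adapts the classical rerouting argument for inducing paths [15, 16]. Lemma 3 is a known uniqueness result [9, 17], and its proof is a variant of the information-inequality argument of Gill, van der Laan & Robins [17].

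## 4. Sufficient auxiliary variables

Partition $L$ into target variables $V$ and candidate auxiliary variables $W$, and let
$$Z_{V,W}:=W^+\cap \mathrm{An}(V\cup R(V)).$$

**Theorem 2 (Mathur et al. [5, Theorem 2]).** If some $Z\subseteq W$, complete or not, satisfies VMAR($V\cup Z$), then VMAR($V\cup Z_{V,W}$) holds.

This belongs to a known family of results on ancestral separators [18]. The proof in [5] first discards the incomplete auxiliaries and then compares two moral graphs. Section S5 obtains it directly from the lemma that proves Theorem 1(3).

## 5. Discussion

The table records what changes in each proof.

| Result | Proof in [5] | Present proof |
|---|---|---|
| Theorem 1(1) | Separate sum, ratio and product calculations, with a case for zero probabilities | Three readings of the single independence $(*)$ |
| Theorem 1(2) | A second SCM, an inductive coupling, and three graphoid properties of d-separation | The Markov property, applied to masked variables |
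| Theorem 1(3) | Two derivations, using five graphoid properties of d-separation | One extremal path for both directions |
| Theorem 1(4) | Uniqueness cited | Uniqueness proved from $x+1/x\ge2$ |
| Theorem 2 | Two further lemmas and the moralization theorem | The same extremal path |

The simplification does not weaken the assumptions. In particular, the converses in parts (2) and (4) remain immediate consequences of c-faithfulness and of Assumption 3. Existence of a matching law under MNAR is not asserted by Theorem 1 and is not addressed here.

## Supplement: Proofs

### S1. Theorem 1(1): Variable dependence and MNAR

Fix $j$. To *mask* a variable $X$ is to replace it with
$$X^\circ:=\begin{cases}X,&R_j=0,\\ 1,&R_j=1.\end{cases}$$
Vectors are masked coordinatewise. Note that $R_j^\circ=R_j$.

**Lemma 1 (Three readings of one independence).** Each of the following is equivalent to $(*)$:

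- (a) $p(r\mid s)=p(r\mid s_{-j})$ for every $r$ with $r_j=0$.
- (b) $S_j\perp R_j\mid S_{-j}$ and $S_j\perp R_{-j}\mid (S_{-j},R_j=0)$.
- (c) There is no variable dependence at $j$.

*Proof.* **(a)** If $r_j=0$, the events $R^\circ=r$ and $R=r$ coincide. The only other value of $R^\circ$ is $\mathbf 1$, whose probability is one minus the sum of the rest. So (a) is $(*)$ written value by value.

**(b)** Apply the chain rule to $R^\circ=(R_j,R^\circ_{-j})$. This gives (b), because $R^\circ_{-j}$ equals $R_{-j}$ when $R_j=0$ and is constant when $R_j=1$.

**(c)** The first half of (b) is the own-indicator independence. By the chain rule under $p(\cdot\mid R_j=0)$, the second half implies every cross-indicator independence. It follows from them in turn by adding the members of $R_{-j}$ one at a time. ∎

*Proof of Theorem 1(1).* MAR($S$) implies (a) for every $j$, because $S^{\mathrm{obs}}(r)\subseteq S_{-j}$ whenever $r_j=0$. Conversely, (a) for every $j$ supplies the premise of Assumption 2 with $A=R$, $a=r$, $B=S^{\mathrm{mis}}(r)$ and $C=S^{\mathrm{obs}}(r)$. The conclusion, for all $r$, is MAR($S$). Since (a) is equivalent to (c), both claims follow. ∎

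### S2. Theorem 1(2): Variable dependence and MAR-violating paths

*Proof.* **Direction 1: No path implies no dependence.** Fix $j$; it suffices to check (b). The first half is the Markov property in $G$. For the second half, the hypothesis says that $C:=S_{-j}\cup\{R_j\}$ d-separates $S_j$ from $R_{-j}$ in $G_j$.

Mask every node outside $\mathrm{An}(R_j)$. The nodes in $\mathrm{An}(R_j)$ keep their parents and equations. A masked node $B^\circ$ is constant when $R_j=1$. When $R_j=0$, masking changes nothing, so c-inactivity makes $B^\circ$ a function of $\epsilon_B$ and its parents in $G_j$, whether or not those are masked.[^1] The resulting variables therefore form an SCM on $G_j$ with an edge added from $R_j$ to each masked node. This graph is acyclic, since no masked node is an ancestor of $R_j$.

The added edges preserve the d-separation. A path using one is blocked at the non-collider $R_j\in C$. They also create no new ancestors of $C$, because a directed path using one has already reached $C$. Apply the Markov property to this SCM and restrict to $R_j=0$, where masking changes nothing. This gives $S_j\perp R_{-j}\mid(S_{-j},R_j=0)$.

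**Direction 2: A path implies dependence.** For an own-indicator path, c-faithfulness with $D=\emptyset$ gives own-indicator dependence. For a cross-indicator path, c-faithfulness in the context $R_j=0$ gives cross-indicator dependence with $\Psi=\emptyset$. ∎

[^1]: This function can be taken measurable. Code the values of $B$ in $[0,1]$, and average $f_B$ over the law of the deleted parents given the retained parents and $R_j=0$. By c-inactivity, this is almost surely the average of a constant.

### S3. Theorem 1(3): MAR-violating and VMAR-violating paths

Call a path in $G$ between $S^-$ and $R$ *$S$-inducing* if none of its non-colliders is in $S^+$ and all of its colliders are in $\mathrm{An}(S\cup R)$.

**Lemma 2 (One path for all conditioning sets).** If an $S$-inducing path exists, then some path between $S^-$ and $R$ is unblocked given every set $C$ that omits its endpoints and satisfies $S^+\subseteq C\subseteq S\cup R$.

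*Proof.* Among the $S$-inducing paths with the fewest colliders, let $\pi$ be a shortest one.

**Step 1: No non-collider of $\pi$ is in $S\cup R$.** None is in $S^+$, by definition. One in $S^-\cup R$ would cut $\pi$ into two pieces, one of which is a shorter $S$-inducing path with no more colliders.

**Step 2: Every collider of $\pi$ is in $\mathrm{An}(S^+)$.** Suppose a collider $K$ is not. Then there is a directed path $\delta$ from $K$ to one of the sets $S^-$ and $R$, and $\delta$ avoids $S^+$. Start at the endpoint of $\pi$ in the other set, follow $\pi$ until it first meets $\delta$, and then follow $\delta$ to its end. The result is a path between $S^-$ and $R$.

Nodes before the meeting point keep their collider status. The remaining nodes lie on $\delta$, so they are neither colliders of the new path nor members of $S^+$. The meeting occurs no later than $K$, so the new path is $S$-inducing with fewer colliders than $\pi$, a contradiction.

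Thus no non-collider of $\pi$ is in $C$, and every collider is in $\mathrm{An}(C)$. ∎

*Proof of Theorem 1(3).* A violating path of either kind is unblocked, in a subgraph of $G$, given a set between $S^+$ and $S\cup R$. It is therefore $S$-inducing. So if either kind exists, Lemma 2 supplies a path $\pi$, say between $S_j$ and $R_k$.

Taking $C=S^+$ shows that $\pi$ is VMAR-violating. If $G_j=G$, it is also MAR-violating: take $C=S_{-j}$ when $k=j$, and $C=S_{-j}\cup\{R_j\}$ otherwise. ∎

### S4. Theorem 1(4): Correctness of the MAR-assuming functional

**Lemma 3 (Uniqueness).** Two positive matching laws $q$ and $q'$ have the same $S$-marginal.

*Proof.* The laws agree on complete cases:
$$q(\mathbf 1\mid s)\,q(ds)=q'(\mathbf 1\mid s)\,q'(ds).\tag{$**$}$$
By positivity, their $S$-marginals therefore have the same null sets.

By MAR, $q(R\mid S)$ and $q'(R\mid S)$ can be taken to be functions of the observed data. Each is almost surely nonzero under its own law, and hence under both. Likewise, their ratio $X:=q'(R\mid S)/q(R\mid S)$ has the same distribution under both laws. Now
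$$E_q[X]=\int\sum_{r:\,q(r\mid s)>0}q'(r\mid s)\;q(ds)\le 1,$$
and by symmetry $E_q[1/X]=E_{q'}[1/X]\le1$.

Since $x+1/x>2$ for all positive $x\ne1$, it follows that $X=1$ almost surely. On complete cases this says $q(\mathbf 1\mid s)=q'(\mathbf 1\mid s)$. Cancel this factor in $(**)$. ∎

*Proof of Theorem 1(4).* Write $q:=p_S^{\mathrm{MAR}}$. Under MAR($S$), $p$ is itself a positive matching law. Hence $q$ is positive, and Lemma 3 gives $q(s)=p(s)$.

Conversely, suppose $q(s)=p(s)$. Because $q$ is matching,
$$q(r\mid s)=\frac{q(r,s^{\mathrm{obs}}(r))}{q(s^{\mathrm{obs}}(r))}=\frac{p(r,s^{\mathrm{obs}}(r))}{p(s^{\mathrm{obs}}(r))}=p(r\mid s^{\mathrm{obs}}(r)).$$
The left side sums to 1 over $r$, so Assumption 3 excludes MNAR($S$). ∎

**Remark.** Uniqueness can fail if only one of the two laws is positive. Let $S$ be uniform on $\{00,11\}$. Delete only $S_2$ with probability $\tfrac23 1\{s_1=0\}$, delete only $S_1$ with probability $\tfrac23 1\{s_2=1\}$, and otherwise observe both. For a second law, let $S$ be uniform on $\{00,01,11\}$ and replace $\tfrac23$ with $\tfrac12$.

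Both laws are MAR, and both give the records $00$, $11$, $0?$, $?1$ the probabilities $\tfrac16,\tfrac16,\tfrac13,\tfrac13$. Only the first is positive. This is why Section 2.3 specifies a positive law when one exists. Jaeger [19] studies this kind of dependence on the support.

### S5. Theorem 2: A sufficient auxiliary set

*Proof.* Suppose that a path $\pi$ between $V^-$ and $R(V)$ is unblocked given $V^+\cup Z_{V,W}$. Its endpoints and colliders lie in $\mathrm{An}(V\cup R(V))$. Every node of a path is an ancestor of an endpoint or a collider, so all of $\pi$ lies in that set.

Any complete variable on $\pi$ is therefore in $V^+\cup Z_{V,W}$, and so cannot be a non-collider. Hence $\pi$ is $(V\cup Z)$-inducing for every $Z\subseteq W$. By Lemma 2, VMAR($V\cup Z$) fails for every such $Z$. ∎

## References

1. Rubin DB. Inference and missing data. *Biometrika* 1976;63:581–592.
2. Seaman S, Galati J, Jackson D, Carlin J. What is meant by "missing at random"? *Statistical Science* 2013;28:257–268.
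3. Mohan K, Pearl J. Graphical models for processing missing data. *Journal of the American Statistical Association* 2021;116:1023–1037.
4. Robins JM, Gill RD. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine* 1997;16:39–56.
5. Mathur MB, Zhang W, Seaman S, Bhattacharya R, Shpitser I. A mechanistic characterization of missingness at random. arXiv:2611.22022, 2026.
6. Dawid AP. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B* 1979;41:1–31.
7. Pearl J. *Causality*. 2nd ed. Cambridge University Press, 2009.
8. Lauritzen SL, Dawid AP, Larsen BN, Leimer HG. Independence properties of directed Markov fields. *Networks* 1990;20:491–505.
9. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 1994;89:846–866.
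10. Morikawa K, Kano Y, Sugasawa S. On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278, 2026.
11. Näf J, Scornet E, Josse J. What is a good imputation under MAR missingness? arXiv:2403.19196, 2024.
12. Boutilier C, Friedman N, Goldszmidt M, Koller D. Context-specific independence in Bayesian networks. *Uncertainty in Artificial Intelligence*, 1996.
13. Rabel M, Günther W, Runge J, Gerhardus A. Causal modeling in multi-context systems: distinguishing multiple context-specific causal graphs which account for observational support. arXiv:2410.20405, 2024.
14. Stoltenberg C, Richardson TS, Robins JM, Stensrud MJ. Causal identification that leverages context. arXiv:2612.44901, 2026.
15. Verma T, Pearl J. Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*, 1990.
16. Richardson T. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 2003;30:145–157.
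17. Gill RD, van der Laan MJ, Robins JM. Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*. Springer, 1997:255–294.
18. van der Zander B, Liśkiewicz M, Textor J. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 2019;270:1–40.
19. Jaeger M. Ignorability for categorical data. *Annals of Statistics* 2005;33:1964–1981.
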